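# The Price of Training the Least-Trained Block First: A Sharp Law for Random Local Update Frequencies on Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated learning framework Heroes hands out the model blocks that have received the fewest local iterations, and it lets clients run different numbers of iterations. This balances the update counts, but its effect on the convergence rate has not been analyzed. We determine that effect for convex quadratic losses in a sequential model. Each job trains one block and the shared basis with exact gradients, the local update frequencies are independent with a common law, and ties are broken at random. We prove that the worst-case slowdown of the asymptotic rate, relative to uniform block sampling, is Θ(Γ). Here Γ is an explicit functional of the characteristic function of the frequencies, and the constants depend only on the ratio of the largest to the smallest frequency. The slowdown is therefore bounded independently of the number of blocks, but it depends on arithmetic. Equally likely frequencies k and 3k cost a constant factor, whereas k and 3k+1 cost Θ(k²). The upper bound is non-asymptotic and extends to smooth non-convex losses near well-behaved minimizers.

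**Index Terms:** Federated Learning, Heterogeneity, Block Selection, Local Update Frequency, Coordinate Descent.

## I. Introduction

Edge clients often cannot afford to update a whole model. Heroes [1], which builds on neural composition [2], stores the model as a shared basis and a pool of coefficient blocks. Its parameter server (PS) applies two rules. It selects the blocks with the smallest total number of local iterations, and it gives faster clients a higher local update frequency.

The authors of [1] identify the interaction of these rules as their main difficulty, and they handle it by keeping the variance of the update counts small. However, their convergence bound sees the frequencies only through their maximum, and it sees the selected blocks only through an error term. It does not say whether balanced training is fast training.

The theory of coordinate descent does not answer this either. A cyclic order is perfectly balanced, yet on $n$ blocks it can be slower than uniform sampling by a factor of order $n^2$ [3]. A fresh random permutation in every epoch is also balanced, and it was recently shown to match uniform sampling [4]. With unequal frequencies, least-trained selection is neither of these. It has no independent epochs, and it can remember its order for a long time.

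We isolate this scheduling question. Jobs run one at a time with exact gradients of a common loss, frequencies are independent with a common law, and ties are broken at random. With constants that depend only on the ratio of the extreme frequencies, our contributions are as follows.

- On every convex quadratic, least-trained selection reaches accuracy $\epsilon$ in $O(\Gamma+\sqrt\Gamma/g)$ epochs, up to one logarithmic factor (Theorem 1). Here $1/g$ is the time scale of uniform sampling, and $\Gamma$ depends only on the frequency law. The bound also holds locally for smooth non-convex losses (Corollary 1).
- For every frequency law, the worst-case slowdown over strongly convex quadratics is $\Theta(\Gamma)$ (Theorem 2).
- A little heterogeneity can be much worse than none. If the PS randomizes each frequency over $w$ consecutive values, the slowdown is $O((\tau_{\max}/w)^2)$, and this order cannot be improved in general (Corollary 2).

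## II. Background and Motivation

### A. Block Training

The model $\mathbf x\in\mathbb R^d$ consists of a shared basis, which may be empty, and $n\ge2$ nonempty blocks. Let $D_i$ be the coordinate projection onto the basis and block $i$. A *job* $(i,\tau)$ performs $q\tau$ iterations
$$\mathbf x\leftarrow \mathbf x-\eta_iD_i\nabla F(\mathbf x).$$
The integer $q$ is the greatest common divisor of the iteration numbers in use, so that frequencies are measured in units of $q$. Jobs are executed sequentially. Gradients are evaluated at the full model, so the coefficient reducing error of [1] and client drift are both absent.

**Assumption 1 (Frequencies).** The frequencies are independent with a law $\nu$ on the positive integers. Its support is finite and has greatest common divisor one.

We write $M=\tau_{\max}$, $\bar\tau=\mathbb E\tau$ and $\kappa=M/\tau_{\min}$. The letter $C$ denotes absolute constants, and $\lesssim$ hides constants that depend only on $\kappa$.

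**Assumption 2 (Loss).** We have $F(\mathbf x)-F^*=\frac12(\mathbf x-\mathbf x^*)^\top A(\mathbf x-\mathbf x^*)$ with $0\ne A\succeq0$. The step sizes satisfy $\eta_i>0$ and $\eta_i\|D_iAD_i\|\le1$.

Put $y=A^{1/2}(\mathbf x-\mathbf x^*)$, so that $F-F^*=\|y\|^2/2$. On the range of $A$, a job multiplies $y$ by the symmetric matrix
$$T_{i,\tau}=(I-\eta_iA^{1/2}D_iA^{1/2})^{q\tau},\qquad 0\preceq T_{i,\tau}\preceq I.$$
The *gap* of the problem, computed on this range, is
$$g=\lambda_{\min}\Big(\sum_i(I-T_{i,\tau_{\min}})\Big)>0 .$$

### B. Block Selection

Under *uniform sampling* (US), each job picks an independent uniform block. Under *least-trained selection* (LT), each block has a count, initially zero. A job picks a uniform block among those of minimum count and adds its frequency to that count. The counts then never differ by more than $M$.

### C. The Resonance Index

We define
$$\Gamma=\sup_{0<|\theta|\le\pi}\frac{\min\{1,M^2\theta^2\}}{\mathbb E|1-e^{\mathrm i\theta\tau}|^2}.\tag{1}$$
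It is finite by Assumption 1. Letting $\theta\to0$ gives $\Gamma\ge M^2/\mathbb E\tau^2\ge1$. The index is large when most frequencies are close to multiples of a common period $2\pi/\theta$. In that case each block keeps its phase for many epochs, and the schedule imitates a cyclic order.

## III. Analytical Framework

*1) Levels.* Level $h$ consists of the jobs on blocks whose count is $h$. We call these blocks *due*, and we write $\mathbf x^h$ and $y^h$ for the model at the start of the level. At that time all counts lie in $[h,h+M)$. In the long run, $\bar\tau$ levels of LT therefore cost as many iterations as $n$ jobs of US. We call either an *epoch*.

At each level, give every block an independent mark $(s_i,\tau_i)$, with $s_i$ uniform on $[0,1]$ and $\tau_i\sim\nu$. Run the due blocks in increasing order of $s_i$. If $s_i$ and $\tau_i$ are independent, this is exactly LT.

Our proofs allow any fixed joint law of $(s_i,\tau_i)$. For example, each client may own a subinterval of $[0,1]$ proportional to its capacity, and train in turn, at its own frequency, all due blocks that fall in it.

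*2) Clocks.* The *clock* $\omega_i$ of block $i$ equals $*$ if the block is due. It equals $(a,\tau)$, with $1\le a<\tau$, if the block's last job was $a$ levels ago and had frequency $\tau$. When indexed by levels, the clocks are **independent** Markov chains, with stationary law
$$\pi(*)=1/\bar\tau,\qquad\pi(a,\tau)=\nu(\tau)/\bar\tau .$$
We split a transition into two stages. The *advance* sends $*\to(1,\tau_i)$ and $(a,\tau)\to(a+1,\tau)$, and gives $\hat\omega$. The *merge* sends every state $(\tau,\tau)$ to $*$, and gives $\omega'$.

*3) Second moments.* A job acts on $Y=yy^\top$ by $\mathbf T_{i,\tau}=T_{i,\tau}\otimes T_{i,\tau}$. We equip matrices with the Frobenius norm and put
$$W_i=I-\mathbf T_{i,\tau_{\min}},\qquad W_i(s)=\mathbb E[I-\mathbf T_{i,\tau_i}\mid s_i=s],\qquad W=\sum_iW_i .$$
From $I-T\otimes T\succeq(I-T)\otimes I$ and Bernoulli's inequality,
$$W\succeq gI,\qquad W_i\preceq W_i(s)\preceq\kappa W_i,\qquad W_i(s)\preceq I.\tag{2}$$

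Let $m$ be a matrix-valued function of the clocks, with the norm of $L^2(\pi^{\otimes n})$. Draw $\omega\sim\pi^{\otimes n}$ and run one level from $Y_0=m(\omega)$. Let $Y_s$ be the result of the jobs with marks below $s$. Define
$$(\mathcal Lm)(\omega')=\mathbb E[Y_1\mid\omega'],\qquad\Delta=\|m\|^2-\|\mathcal Lm\|^2 .$$
The operator $\mathcal L$ is a contraction. Along a run of LT, it maps the function
$$\omega\mapsto\mathbb E\big[y^h(y^h)^\top\mathbf 1\{\omega^h=\omega\}\big]/\pi^{\otimes n}(\omega)\tag{3}$$
to the corresponding function at level $h+1$.

*4) Leaving one block out.* Let $m^i(\omega)$ be $m$ evaluated with $\omega_i$ replaced by $*$. Let $Y^i_s$ be the run that starts from $m^i(\omega)$ and omits block $i$. This run is independent of $(\omega_i,s_i,\tau_i)$.

Let $\ell_i$ be the decrease of $\|Y\|^2$ in the job of block $i$, with $\ell_i=0$ if $i$ is not due. For $0\preceq\mathbf T\preceq I$,
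$$\|Y\|^2-\|\mathbf TY\|^2\ge\langle Y,(I-\mathbf T)Y\rangle\ge\|Y-\mathbf TY\|^2 .$$
Block $i$ is due with probability $1/\bar\tau$, and its job is then applied to $Y^i_{s_i}$. Hence
$$\int_0^1\mathbb E\langle Y^i_s,W_i(s)Y^i_s\rangle\,ds\le\bar\tau\,\mathbb E\ell_i,\qquad\sum_i\mathbb E\ell_i=\|m\|^2-\mathbb E\|Y_1\|^2\le\Delta.\tag{4}$$
Since all jobs are contractions,
$$\|Y_s-Y^i_s\|^2\le\begin{cases}\ell_i&\text{if $i$ is due,}\\ \|m(\omega)-m^i(\omega)\|^2&\text{otherwise.}\end{cases}\tag{5}$$

## IV. Convergence Analysis

We prove four lemmas. Throughout, $\phi(z)=\mathbb Ez^\tau$.

**Lemma 1.** There is an integer $h_0\le CM\Gamma\log(2nM\Gamma)$ such that, from any state and after any $h\ge h_0$ levels, the density of a clock with respect to $\pi$ lies within $1/(2n)$ of one.

*Proof.* Let $p_h$ be the probability of going from $*$ to $*$ in $h$ levels, with $p_{-1}=0$. The renewal equation gives $\sum_h(p_h-p_{h-1})z^h=1/\psi(z)$, where
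$$\psi(z)=\frac{1-\phi(z)}{1-z}=\sum_{k<M}\Pr(\tau>k)z^k .$$
This polynomial has no zero in $|z|<1$. Put $r=e^{1/(8M\Gamma)}$, and take $z=|z|e^{\mathrm i\theta}$ with $1\le|z|\le r$ and $|\theta|\le\pi$.

If $M|\theta|\le1$, then $\operatorname{Re}\psi(z)\ge1$. Otherwise (1) gives $\operatorname{Re}(1-\phi(e^{\mathrm i\theta}))\ge1/(2\Gamma)$, while $|\phi(z)-\phi(e^{\mathrm i\theta})|\le r^M-1\le1/(4\Gamma)$. In both cases $|\psi(z)|\ge1/(12\Gamma)$.

Cauchy's estimate and $\psi(1)=\bar\tau$ now give $|p_h-1/\bar\tau|\le96M\Gamma^2r^{-h}$. Every clock reaches $*$ within $M$ levels, and $h$ levels later it is in state $(a,\tau)$ with probability $p_{h-a}\nu(\tau)$. ∎

The next lemma transfers the scalar inequality (1) to operators that need not be normal. It is the source of the sharp dependence on $\Gamma$.

**Lemma 2.** Let $V$ be a linear operator on a Hilbert space with $\|V^k\|\le2$ for $0\le k\le305M\sqrt\Gamma$. Then every vector $b$ satisfies
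$$\max_{0\le a\le M}\|V^ab-b\|^2\le C\,\Gamma\,\mathbb E\|V^\tau b-b\|^2 .$$

*Proof.* Put $\Psi(k)=\|V^kb-b\|$, $\sigma^2=\mathbb E\Psi(\tau)^2$ and $\beta^2=\mathbb E\tau^2$. Recall that $M\le\beta\sqrt\Gamma$. Some $t$ in the support of $\nu$ has $\Psi(t)\le t\sigma/\beta$. Let $a$ maximize $\Psi$ on $\{0,\dots,M\}$, and put
$$z=(I-V^a)^2b,\qquad R=\lceil60\beta\sqrt\Gamma\rceil .$$
All powers of $V$ below have exponent at most $5R\le305M\sqrt\Gamma$.

First, write $2a=r+jt$ with $0\le r<t$. Telescoping gives $\Psi(2a)\le\Psi(r)+2j\Psi(t)\le\Psi(a)+4\sqrt\Gamma\sigma$. Since $(I-V^a)^2=2(I-V^a)-(I-V^{2a})$,
$$\|z\|\ge\Psi(a)-4\sqrt\Gamma\sigma.\tag{6}$$

Second, for $0\le k\le2R$ put $j=\lceil k/t\rceil$, so that $jt\le3R$. Then $\|V^{jt}z\|\le2\|V^kz\|$. Telescoping and expanding $(I-V^a)^2$ give $\|V^{jt}z-z\|\le8j\Psi(t)$. Thus
$$\|z\|\le2\|V^kz\|+C\sqrt\Gamma\sigma.\tag{7}$$

Third, by (1) and Parseval's identity, every finitely supported vector sequence $(f_k)_{k\in\mathbb Z}$ satisfies
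$$\|f_{\cdot+a}-f\|_{\ell^2}^2\le4\Gamma\,\mathbb E\|f_{\cdot+\tau}-f\|_{\ell^2}^2.\tag{8}$$
We apply this to $f_k=\chi_kw_k$, where $\chi_k=(1-|k-R|/R)_+$ and $w_k=V^k(b-V^ab)$, with $w_k=0$ for $k<0$. For $0\le c\le M$,
$$f_{k+c}-f_k=\chi_k(w_{k+c}-w_k)+(\chi_{k+c}-\chi_k)w_{k+c}.$$
The last term has at most $3R$ nonzero entries, each of norm at most $2c\Psi(a)/R$. Since $\|\chi\|_{\ell^2}^2\ge2R/3$, its $\ell^2$ norm is at most $5c\Psi(a)\|\chi\|_{\ell^2}/R$.

On the support of $\chi$ we have $w_{k+a}-w_k=-V^kz$ and $\|w_{k+\tau}-w_k\|\le4\Psi(\tau)$. Taking square roots in (8) and dividing by $\|\chi\|_{\ell^2}$ therefore gives
$$\min_{0\le k\le2R}\|V^kz\|\le\frac{5M\Psi(a)}R+2\sqrt\Gamma\Big(4\sigma+\frac{5\beta\Psi(a)}R\Big)\le8\sqrt\Gamma\sigma+\frac{\Psi(a)}4 .$$
Together with (6) and (7), this yields $\Psi(a)\le\Psi(a)/2+C\sqrt\Gamma\sigma$. ∎

Call $\lambda>0$ *admissible* if $\lambda^{\pm305M\sqrt\Gamma}\le2$. In the next two lemmas, $m$ is arbitrary, $\lambda$ is admissible, and
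$$f=m-\lambda^{-1}\mathcal Lm,\qquad\Delta'=\Delta+nM\|f\|^2 .$$

**Lemma 3.** $\sum_i\|m-m^i\|^2\lesssim\Gamma M\Delta'$.

*Proof.* Fix $i$. Write $b=m_*$ and $m_{a,\tau}$ for the slices of $m$ at the values of $\omega_i$, and similarly for $f$. These slices lie in $L^2(\pi^{\otimes(n-1)})$. Let $U$ be the operator $\mathcal L$ of the system without block $i$. Then $V=U/\lambda$ satisfies the hypothesis of Lemma 2.

For $1\le a\le\tau$, put $p_{a,\tau}=\mathbb E[Y_1\mid\hat\omega_i=(a,\tau),\ \omega'_{-i}]$. By construction,
$$p_{1,\tau}=Ub+e_\tau,\qquad p_{a,\tau}=Um_{a-1,\tau}\quad(a\ge2),$$
where $\mathbb E_\tau\|e_\tau\|^2\le\bar\tau\,\mathbb E\ell_i$ by (5). Moreover, $(\mathcal Lm)_{a,\tau}=p_{a,\tau}$ for $a<\tau$, and $(\mathcal Lm)_*=\mathbb E_\tau p_{\tau,\tau}$.

Put $\delta_i=\bar\tau^{-1}\mathbb E_\tau\|p_{\tau,\tau}-(\mathcal Lm)_*\|^2$. To sum these quantities, let $\hat m=\mathbb E[Y_1\mid\hat\omega]$, and let $\Pi_j$ be the conditional expectation that merges clock $j$. The $\Pi_j$ are commuting orthogonal projections, and
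$$\mathcal Lm=\prod_j\Pi_j\hat m,\qquad\delta_i=\Big\|(I-\Pi_i)\prod_{j\ne i}\Pi_j\hat m\Big\|^2 .$$
These $n+1$ components of $\hat m$ are mutually orthogonal, and $\|\hat m\|^2\le\mathbb E\|Y_1\|^2$. With (4) we obtain
$$\sum_i(\mathbb E\ell_i+\delta_i)\le\Delta.\tag{9}$$

Now iterate $m_{a,\tau}=\lambda^{-1}p_{a,\tau}+f_{a,\tau}$ in $a$. Both $m_{a,\tau}$ (for $a<\tau$) and $\lambda^{-1}p_{a,\tau}$ (for $a\le\tau$) lie within
$$\varepsilon_\tau=2\|e_\tau\|+2\sum_{1\le k<\tau}\|f_{k,\tau}\|$$
of $V^ab$. By Cauchy–Schwarz, $\mathbb E\varepsilon_\tau^2\lesssim M\,\mathbb E\ell_i+M^2\|f\|^2$. We also have $b=\lambda^{-1}(\mathcal Lm)_*+f_*$ and $\|f_*\|^2\le\bar\tau\|f\|^2$. Taking $a=\tau$ gives
$$\mathbb E\|V^\tau b-b\|^2\lesssim M\big(\mathbb E\ell_i+\delta_i+M\|f\|^2\big).$$
By Lemma 2,
$$\|m-m^i\|^2=\frac1{\bar\tau}\mathbb E_\tau\sum_{1\le a<\tau}\|m_{a,\tau}-b\|^2\lesssim\Gamma M\big(\mathbb E\ell_i+\delta_i+M\|f\|^2\big).$$
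Sum over $i$ and use (9). ∎

**Lemma 4.** With $\Lambda=\Gamma+\sqrt\Gamma/g$, we have $\|\mathcal Lm\|^2\lesssim\Lambda M\Delta'$.

*Proof.* Write $\|X\|_B^2=\langle X,BX\rangle$.

*Step 1: fluctuations.* By (4), (5) and Lemma 3, $\sum_i\mathbb E\|Y_s-Y^i_s\|^2\lesssim\Gamma M\Delta'$. The Efron–Stein inequality [5] bounds the variance of a function of independent variables by the sum of its mean squared distances to functions that each omit one variable. This gives the first bound in
$$\mathbb E\|Y_s-\mathbb EY_s\|^2\lesssim\Gamma M\Delta',\qquad\int_0^1\mathbb E\|Y_s\|_W^2\,ds\lesssim\Gamma M\Delta'.\tag{10}$$
The second follows from (4) and $\|Y_s\|_{W_i}^2\le2\|Y^i_s\|_{W_i}^2+2\|Y_s-Y^i_s\|^2$.

*Step 2: dependence on one clock.* Put $P_iX=\mathbb E[X\mid\omega_i]-\mathbb EX$ and $\varphi_i(\omega_i,s)=P_iY_s$. The projections $P_i$ are mutually orthogonal. From
$$Y_s=Y_0-\sum_j\mathbf 1\{\omega_j=*,\ s_j<s\}(I-\mathbf T_{j,\tau_j})Y^j_{s_j}$$
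we get $\partial_s\varphi_i=-v_i-o_i$, where
$$v_i=\frac1{\bar\tau}\sum_jW_j(s)P_iY^j_s,\qquad o_i=\Big(\mathbf 1\{\omega_i=*\}-\frac1{\bar\tau}\Big)W_i(s)\,\mathbb EY^i_s .$$
By (2) and Cauchy–Schwarz, $\|\sum_jW_j(s)z_j\|_{W^{-1}}^2\le\kappa\sum_j\|z_j\|^2_{W_j(s)}$ for all $z_j$. Bessel's inequality, (10) and (4) therefore give
$$\sum_i\int_0^1\mathbb E\|\varphi_i\|_W^2\,ds\lesssim\Gamma M\Delta',\qquad\sum_i\int_0^1\mathbb E\|v_i\|_{W^{-1}}^2\,ds\lesssim\frac\Delta M.\tag{11}$$

*Step 3: interpolation.* Fix $i$. For each $\tau$, define a path on $[0,\tau)$ by
$$\Phi(a+s)=\lambda^a\varphi_i((a,\tau),s),\qquad 0\le s<1,$$
where $(0,\tau)$ means $*$. Define the path $v$ from $v_i$ in the same way.

Then $\Phi(t)+\int_0^tv$ changes only through $o_i$ and through jumps at the integers. Since $m=\lambda^{-1}\mathcal Lm+f$, the jump at $a$ is $\lambda^a(P_if)(a,\tau)$. At $a=1$ there is a further term of norm at most $\|e_\tau\|+\mathbb E_\tau\|e_\tau\|$, with $e_\tau$ as in Lemma 3. Using (4) for $o_i$, the total variation $J$ of $\Phi(t)+\int_0^tv$ satisfies
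$$\mathbb E_\tau J^2\lesssim M\,\mathbb E\ell_i+M^2\|f\|^2.\tag{12}$$

Take an orthonormal eigenbasis of $W$, with eigenvalues $\mu_k$. Let $\Phi_k$ and $v_k$ be the coordinates of the paths, and let $J_k$ be the corresponding total variations. Minkowski's inequality gives $\sum_kJ_k^2\le J^2$. On an interval of length $L$, the squared oscillation of $\Phi_k$ is at most $2L\int_0^\tau v_k^2+2J_k^2$. We claim that for $0\le s<1$,
$$\Phi_k(s)^2\lesssim\mathbb E_\tau\Big[\frac{\mu_k}{M\sqrt\Gamma}\int_0^\tau\Phi_k^2+\frac{M\sqrt\Gamma}{\mu_k}\int_0^\tau v_k^2+J_k^2\Big].$$
The left side does not depend on $\tau$.

- If $\mu_k\ge\sqrt\Gamma$, compare $\Phi_k(s)$ with its average over an interval of length $\tau\sqrt\Gamma/\mu_k$ that contains $s$.
- If $\mu_k<\sqrt\Gamma$, use the oscillation on all of $[0,\tau)$ and the identity $\mathbb E_\tau\int_0^\tau\lambda^{-\lfloor t\rfloor}\Phi_k(t)\,dt=0$. The identity holds because $\varphi_i$ has mean zero.

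Up to the factors $\lambda^a$, the operation $\mathbb E_\tau\int_0^\tau$ equals $\bar\tau\int_0^1\mathbb E_\pi$. Summing the claim over $k$ and $i$, and using (11) and (12), we obtain
$$\sum_i\|\varphi_i(*,s)\|^2\lesssim\sqrt\Gamma M\Delta'.\tag{13}$$

*Step 4: the mean.* We have $\mathbb EY_s-\mathbb EY^i_s=\mathbb E[Y_s-Y^i_s\mid\omega_i=*]-\varphi_i(*,s)$. By (5), the first term has squared norm at most $\bar\tau\,\mathbb E\ell_i$. Hence (2), (4) and (13) give
$$g\int_0^1\|\mathbb EY_s\|^2ds\le2\sum_i\int_0^1\Big(\mathbb E\|Y^i_s\|_{W_i}^2+\|\mathbb EY_s-\mathbb EY^i_s\|^2\Big)ds\lesssim\sqrt\Gamma M\Delta' .$$
Since $\|\mathcal Lm\|^2\le\mathbb E\|Y_s\|^2$ for every $s$, adding the variance bound in (10) completes the proof. ∎

**Theorem 1.** Under Assumptions 1 and 2, from any initial model and any clock states, LT satisfies $\mathbb E[F(\mathbf x^h)-F^*]\le\epsilon\,(F(\mathbf x^0)-F^*)$ whenever $0<\epsilon<1$ and
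$$\frac h{\bar\tau}\ge C_\kappa\,\Lambda\log\frac{2dM\Lambda}{\epsilon},\qquad\Lambda=\Gamma+\frac{\sqrt\Gamma}g .$$
The constant $C_\kappa$ depends only on $\kappa$.

*Proof.* Lemma 4 can be written as
$$(1+\alpha)\|\mathcal Lm\|^2\le\|m\|^2+nM\|f\|^2,\qquad\alpha=\frac{c_\kappa}{M\Lambda}.$$
Put $\rho=(1+\alpha)^{-1/4}$. After decreasing $c_\kappa$, every $\lambda\in[\rho,1/\rho]$ is admissible. For such $\lambda$,
$$\|m\|\le\lambda^{-1}\|\mathcal Lm\|+\|f\|\le\rho\big(\|m\|+\sqrt{nM}\|f\|\big)+\|f\| .$$
Thus $\|m\|\le B\|f\|$, where $B=2\sqrt{nM}/(1-\rho)$.

Let $m_0$ be the function (3) at level $h_0$. By Lemma 1 and independence, the joint density of the clocks is at most 2, so $\|m_0\|\le2\|y^0\|^2$. Put $\lambda_0=\limsup_k\|\mathcal L^km_0\|^{1/k}\le1$.

For $\lambda\in[\rho,1/\rho]$ with $\lambda>\lambda_0$, take $m=\sum_{k\ge0}\lambda^{-k}\mathcal L^km_0$, for which $f=m_0$. The summands take positive semidefinite values, so their inner products are nonnegative. Therefore
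$$\sum_k\lambda^{-2k}\|\mathcal L^km_0\|^2\le B^2\|m_0\|^2 .$$
Suppose that $\lambda_0\ge\rho$. Letting $\lambda\downarrow\lambda_0$ shows that $\lambda_0^{-k}\mathcal L^km_0\to0$. In finite dimension this convergence is geometric, which contradicts the definition of $\lambda_0$.

We may therefore take $\lambda=\rho$. Taking traces in (3) gives
$$\mathbb E\|y^{h_0+k}\|^2\le\sqrt d\,\|\mathcal L^km_0\|\le2\sqrt d\,B\rho^k\|y^0\|^2 .$$
Since $n\le d$, the theorem follows. ∎

Factorized models have non-convex losses, and their minimizers need not be isolated. Let $h_1$ be the number of levels required by Theorem 1 for $\epsilon=1/4$.

**Corollary 1.** Let Assumption 1 hold. Let $F$ be $C^2$ with a nonempty compact set $\mathcal M$ of global minimizers, and suppose that $F-F^*\ge c\operatorname{dist}(\cdot,\mathcal M)^2$ near $\mathcal M$ for some $c>0$. Suppose that every Hessian on $\mathcal M$ satisfies Assumption 2 with gap at least $g$. Then, from any $\mathbf x^0$ close enough to $\mathcal M$,
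$$\mathbb E[F(\mathbf x^{kh_1})-F^*]\le2^{-k}(F(\mathbf x^0)-F^*)\qquad(k\ge0).$$

*Proof.* Near $\mathcal M$, the iterations are short and do not increase $F$. By the growth condition, small sublevel neighborhoods of $\mathcal M$ are invariant.

Start a window of $h_1$ levels at $\mathbf x$, and let $\mathbf x^*$ be a nearest minimizer. The window has at most $nq(h_1+M)$ iterations. Replacing $F$ by its quadratic expansion at $\mathbf x^*$ therefore changes the initial and final losses by $o(\|\mathbf x-\mathbf x^*\|^2)=o(F(\mathbf x)-F^*)$, uniformly over schedules and over $\mathcal M$. By Theorem 1, each window multiplies the expected excess loss by at most $1/4+o(1)\le1/2$. ∎

## V. Problem Formulation and Frequency Design

### A. Problem Formulation

Let $e_h$ be the supremum over $\mathbf x^0$ of the expected relative excess loss of LT after $h$ levels, starting from zero counts. Its rate per epoch is
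$$\gamma_{\rm LT}=\liminf_{h\to\infty}-\frac{\bar\tau}h\log e_h .$$
Define $\gamma_{\rm US}$ in the same way, per $n$ jobs. The *worst-case slowdown* of the law $\nu$ is
$$\mathcal S(\nu)=\sup\ \gamma_{\rm US}/\gamma_{\rm LT},$$
where the supremum is over all $n\ge2$ and all instances of Assumption 2 with $A\succ0$.

For these instances,
$$g\le1,\qquad g\le\gamma_{\rm US}\le4\kappa g.\tag{14}$$
Indeed, let $w$ be the least eigenvalue of $\frac1n\sum_i\mathbb E(I-T_{i,\tau})$, so that $g\le nw\le\kappa g$. After $k$ jobs of US, the worst relative loss is at most $(1-w)^k$ because $T^2\preceq T$, and at least $(1-w)^{2k}$ by Jensen's inequality. Finally, $w\le1/n$, because a vector $y$ with $A^{1/2}y$ supported on block 1 is fixed by the jobs of all other blocks.

### B. Preliminaries for the Lower Bound

**Lemma 5.** If $\Gamma\ge144\kappa^2$, then $\phi(z)=1$ has a root $z\ne1$ with $\bar\tau\log|z|\le49\kappa^2/\Gamma$.

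*Proof.* For $M|\theta|\le1$, the ratio in (1) is at most $3\kappa^2$. Hence some $\theta$ with $1/M\le|\theta|\le\pi$ has $\mathbb E|1-e^{\mathrm i\theta\tau}|^2=\varepsilon^2$, where $\varepsilon=\Gamma^{-1/2}$. On the circle $|s|=6\varepsilon/\bar\tau\le1/(2M)$,
$$|\phi(e^{\mathrm i\theta+s})-1-\bar\tau s|\le e^{1/2}\varepsilon+|s|^2M\bar\tau<6\varepsilon=|\bar\tau s| .$$
By Rouché's theorem, there is a root $z=e^{a+\mathrm i\theta'}$ with $|a|,|\theta'-\theta|<6\varepsilon/\bar\tau$. In particular, $z\ne1$ and $\mathbb E|1-e^{\mathrm i\theta'\tau}|^2\le(7\kappa\varepsilon)^2$. Taking real parts,
$$1=\mathbb E[e^{a\tau}\cos\theta'\tau]\ge\mathbb Ee^{a\tau}-(7\kappa\varepsilon)^2\ge1+a\bar\tau-49\kappa^2/\Gamma .\qquad∎$$

Our hard instance belongs to the family of Sun and Ye [3]. It has scalar blocks, no basis, $\eta_i=1/2$, and
$$F(\mathbf x)=\tfrac14\Big(\sum_ix_i^2+\big(\sum_ix_i\big)^2\Big).\tag{15}$$
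Its Hessian has unit diagonal and least eigenvalue $1/2$, so $g\ge1/4$.

**Lemma 6.** If $\phi(z)=1$ and $z\neq1$, then the instance (15) satisfies $\limsup_{n\to\infty}\gamma_{\rm LT}\le2\bar\tau\log|z|$.

*Proof.* Put $x_\circ=-\sum_ix_i$. A job $(i,\tau)$ preserves $x_i+x_\circ$ and multiplies $x_i-x_\circ$ by $2^{-q\tau}$. It is thus an invertible, doubly stochastic map of the $n+1$ values.

*Step 1: reduction to $M$ variables.* At level $h$, let $b_r$ be the sum of $x_i$ over the blocks of count $h+r$, for $0\le r<M$, and put $b_M=0$. Condition on the history before level $h_0$ and on the ordered list of frequencies in every later level. These determine the number of blocks at every count. Within each level, the due blocks are still assigned to the positions of the list in uniformly random order.

Consider a level with $N\ge1$ jobs and empirical frequency law $\hat\nu$. On $x_\circ$ and the $N$ positions, the input averaged over this order is
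$$(b_0/N)\mathbf 1+(x_\circ-b_0/N)e_\circ .$$
The level fixes $\mathbf 1$. It maps $e_\circ$ to a probability vector whose $\circ$ entry is at most $(3/4)^N$. The conditional means therefore obey a linear recursion, determined by the list, of the form
$$b'=Qb+O\big(\|\hat\nu-\nu\|_1|b_0|+|x_\circ|+|b_0|/N\big),\qquad|x_\circ'|\le|b_0|/N+(3/4)^N|x_\circ| ,$$
where $(Qb)_r=b_{r+1}+\nu(r+1)b_0$.

The matrix $Q$ is column-stochastic, and its eigenvalues are the reciprocals of the roots of $\phi=1$. Let $\varpi$ be its stationary probability vector, and let $Q_0$ be its restriction to vectors of sum zero. The spectral radius $\rho_0$ of $Q_0$ is at least $1/|z|$.

*Step 2: an invariant cone.* Call a level *good* if all $M$ counts are occupied at its start, $N\ge n/(4\bar\tau)$, and $\|\hat\nu-\nu\|_1\le n^{-1/3}$. Use the coordinates $\xi=(b+x_\circ\varpi,\ \sqrt n\,x_\circ)$, whose first part has sum zero. In these coordinates, the matrix of a good level tends to $Q_0\oplus0$ uniformly as $n\to\infty$.

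Split $\xi=\xi_++\xi_-$ according to the eigenvalues of $Q_0\oplus0$ of modulus $\rho_0$ and the remaining ones. Fix $\rho_1<\rho_0$ above the moduli of the remaining eigenvalues. In suitable norms, the limit matrix multiplies $|\xi_+|$ by more than $\rho_1$ and $|\xi_-|$ by less than $\rho_1$, with a uniform margin. For large $n$, every good level therefore preserves the cone $|\xi_-|\le|\xi_+|$ and satisfies $|\xi_+'|\ge\rho_1|\xi_+|$ on it.

*Step 3: probability of good levels.* By Lemma 1 and Hoeffding's inequality, given the history before level $h-h_0$, level $h$ is bad with probability at most $p=e^{-\Omega(n^{1/3})}$. Here $\nu$ is fixed and $h_0=O(\log n)$.

Let $G_h$ be the event that levels $h_0,\dots,h-1$ are all good. For large $n$, induction on $h$ gives
$$\Pr(G_h\setminus G_{h+1})\le p\Pr(G_{h-h_0})\le p(1-2p)^{-h_0}\Pr(G_h)\le2p\Pr(G_h).$$
Thus $\Pr(G_h)\ge(1-2p)^h$.

*Step 4: the initial model.* There are finitely many possible job sequences before level $h_0$. Jobs are invertible, so for each sequence that leaves all $M$ counts occupied, some initial model puts $\xi$ at a nonzero point of the cone. Sum the expected losses over these finitely many initial models and apply the conditional Jensen inequality. This gives
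$$e_h\ge c\,\rho_1^{2h}\Pr(G_h)\ge c\,\big(\rho_1^2(1-2p)\big)^h\qquad(h>h_0),$$
where $c>0$ does not depend on $h$. Let $h\to\infty$, then $n\to\infty$, then $\rho_1\uparrow\rho_0$. ∎

### C. The Sharp Law

**Theorem 2.** For every law $\nu$ satisfying Assumption 1,
$$\frac{\Gamma}{400\kappa^2}\le\mathcal S(\nu)\le C_\kappa\,\Gamma .$$

*Proof.* Theorem 1 and (14) give $\gamma_{\rm US}/\gamma_{\rm LT}\lesssim g\Gamma+\sqrt\Gamma\le2\Gamma$ on every instance.

If $\Gamma\ge144\kappa^2$, then Lemmas 5 and 6 show that (15) has $\gamma_{\rm LT}\le100\kappa^2/\Gamma$ for large $n$, while $\gamma_{\rm US}\ge1/4$.

Otherwise it suffices to prove $\mathcal S(\nu)\ge1$. Take $A=I$, no basis, and a common step size $\eta\to0$. Both rates are then asymptotic to $2q\bar\tau\eta$. ∎

### D. Frequency Design

In Heroes, the bound on waiting time leaves each client an interval of feasible frequencies, from which the PS picks the value that minimizes the variance of the counts. In our model, a random choice from that interval has the following guarantee.

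**Corollary 2.** Let $w\ge2$.

(a) If $q=1$ and $\tau=\tau'+U$, where $U$ is uniform on $\{0,\dots,w-1\}$ and independent of $\tau'$, then $\mathcal S(\nu)\lesssim(M/w)^2$ for every law of $\tau'$.

(b) If the iteration number is not constant, has minimum $k\ge2w$, and lies in $\{k,\dots,k+w-1\}$, then $\mathcal S(\nu)\gtrsim(k/w)^2$.

*Proof.* For (a), the elementary bound on the Dirichlet kernel gives
$$\mathbb E|1-e^{\mathrm i\theta\tau}|^2\ge2\Big(1-\Big|\frac{\sin(w\theta/2)}{w\sin(\theta/2)}\Big|\Big)\gtrsim\min\{1,w^2\theta^2\}.$$
For (b), note that $q<w$. At $\theta=2\pi q/k$, the numerator of (1) is one and the denominator is at most $(2\pi w/k)^2$. Theorem 2 gives both claims. ∎

## VI. Performance Evaluation

We evaluate Theorem 2 analytically on several client populations. No experiments are reported.

**Table I.** Worst-case slowdown of LT relative to US, for $k\ge2$.

| Local iterations per job | Slowdown |
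|---|---|
| Always $k$ | $\Theta(1)$ |
| Uniform on $\{k,\dots,k+w-1\}$, $2\le w\le k/2$ | $\Theta(k^2/w^2)$ |
| $k$ or $3k$, equally likely | $\Theta(1)$ |
| $k$ or $3k+1$, equally likely | $\Theta(k^2)$ |
| $3k$ with probability $p\in(0,1/2]$, otherwise $2k$ | $\Theta(1/p)$ |

All rows have $\kappa\le4$. In the first and third rows, $q=k$ and $\nu$ does not depend on $k$. The second row is Corollary 2. For the last two rows, the lower bounds on $\Gamma$ follow by taking $\theta=2\pi/k$ and $\theta=\pi$, respectively. The upper bounds follow from
$$|1-z|\le|1-z^{3k+1}|+3|1-z^k|,\qquad|1-z|\le|1-z^3|+|1-z^2|\qquad(|z|=1).$$

The counts are equally well balanced in every row, to within one job, so balance alone does not determine the rate. One extra iteration on the fast clients changes a constant slowdown into one of order $k^2$. A small fraction $p$ of faster clients can cost a factor of order $1/p$.

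## VII. Related Work

Neural composition was introduced in [2], and the least-trained rule studied here comes from [1]. Analyses of sub-model training [6], [7] concentrate on coverage and on the error caused by reducing the model. Our lower bound shows a separate cost that remains when this error is zero.

Uniform sampling was analyzed by Nesterov [8], and the gap to the cyclic order by Sun and Ye [3]. Random permutations were studied for expected iterates in [9] and for structured Hessians in [10], [11]. The closest result is [4], which shows that they have the same worst-case complexity order as uniform sampling, in particular on all strongly convex quadratics. That setting corresponds to the first row of Table I, for which we claim no novelty. With unequal frequencies, LT is an essentially cyclic rule [12], but bounds for that class must also cover the slow cyclic order. We know of no earlier bound on its slowdown that is independent of $n$.

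Several of our tools are classical. The operator $\mathcal L$ is the second-moment operator of a Markov jump linear system [13]. The comparison (5) is a leave-one-out stability argument in the spirit of [14], and related couplings were used for sampling without replacement in [15]. Lemma 2 combines a localization cutoff with Marchaud's passage from second to first differences. Step 3 of Lemma 6 uses the induction behind the Lovász local lemma.

## VIII. Conclusion

For sequential block training on strongly convex quadratics with independent frequencies, we have determined the worst-case cost of least-trained selection, up to constants that depend on $\kappa$. It equals the resonance index of the frequency law, and the PS can control it by randomizing the frequencies.

Our lower bound uses a well-conditioned instance with $n$ large in terms of $\nu$. We do not know whether the term $\sqrt\Gamma/g$ in Theorem 1 can be reduced to $1/g$. Simultaneous client updates, reduced local models and global rates for non-quadratic losses are not covered.
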